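# SUBSPACE DOA ESTIMATION WITH LARGE ARRAYS: THE CASE OF LOW-LEVERAGE SIGNALS IN WHITE NOISE OF UNKNOWN LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of the MUSIC localization function when the numbers $M$ of sensors and $N$ of snapshots are comparable and the source signals are deterministic. Vallet, Loubaton and Mestre gave a consistent estimator whose justification requires independent noise entries and a separation of the signal and noise eigenvalues. We construct an estimator that requires neither. The noise snapshots need only be independent, centred and white, with uniformly integrable squared one-dimensional projections. Their law is unknown and their entries may be dependent. The number of sources may be proportional to $N$. We assume that the nonzero signal eigenvalues stay in a fixed compact subset of $(0,\infty)$ and that every snapshot has leverage at most $1/2$. The value $1/2$ is exact: under any larger bound, and for an unstructured steering matrix, no estimator is uniformly consistent, even in compound Gaussian noise of known law. In Gaussian noise, a randomization removes the leverage condition.

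***Index Terms*—** DoA, MUSIC, Large Random Matrices, Non-Gaussian Noise, Leverage

## 1. INTRODUCTION

Subspace methods locate sources through quadratic forms of the projection matrix on the noise subspace. The traditional estimate of these forms is inconsistent when $M$ and $N$ grow at the same rate. Mestre and Lagunas [2] corrected it for temporally independent signals. Vallet, Loubaton and Mestre [1, Theorem 2] treated deterministic signals, assuming a separation condition and a conjecture on the location of the sample eigenvalues. For Gaussian noise, the conjecture was proved in [3], uniform consistency in [4], and a central limit theorem in [5]. The corresponding resolvent and separation results for non-Gaussian i.i.d. entries are in [6] and [7].

The model of [1] describes the noise simply as white, but these analyses use much more. They rely on the concentration of quadratic forms of a noise snapshot, which is essentially equivalent to the Marchenko–Pastur law [8] and also underlies recent local laws such as [9]. This property already fails for the compound Gaussian noises used in radar. To our knowledge, the closest result beyond it is Couillet's robust G-MUSIC [10]. It requires spherically distributed noise, a fixed number of temporally independent sources, and powers above a detectability threshold.

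Here we determine when whiteness suffices. For independent noise snapshots with uniformly integrable squared projections, and signal eigenvalues bounded above and away from zero, Theorem 1 gives a consistent estimator whenever all leverages are at most $1/2$. It needs no separation condition, and it uses neither the noise law nor the number of sources. Theorem 2 shows that $1/2$ cannot be increased when the steering matrix is unstructured. For Gaussian noise the leverage condition disappears, so that case of [1] is covered without its separation condition. For non-Gaussian i.i.d. entries and leverages above $1/2$, the earlier results are not superseded.

Several ideas come from other work. Our basic statistic has the form of a regularized Maronna estimator [11], although its weight function is increasing. Its weights are a data-driven analogue of the leverage weights that remove the inversion bias of sampled matrices in [12]. Combining distribution-free moment estimates with polynomial approximation goes back to Kong and Valiant [13], for i.i.d. samples. The constant $1/2$ also appears in the deterministic problem of splitting a matrix into diagonal and low-rank parts [14].

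Section 2 states the assumptions. Section 3 gives the behaviour of a reweighted resolvent, from which Section 4 derives the estimator. Section 5 proves the impossibility result.

## 2. THE ESTIMATION PROBLEM

An array of $M$ sensors receives $K$ deterministic signals:
$$y_n=As_n+v_n,\qquad n=1,\dots,N. \tag{1}$$
Put $x_n=As_n/\sqrt N$, $w_n=v_n/\sqrt N$, $z_n=x_n+w_n$, $B=(x_1,\dots,x_N)$ and $R=BB^H$. Let $\Pi$ be the orthogonal projection on $\ker R$. Given a deterministic unit vector $b$, we wish to estimate
$$\eta=b^H\Pi b .$$

**Assumption 1** *The $v_n$ are independent and centred, and $\frac1N\sum_n\mathbb E\,v_nv_n^H=\sigma^2I$. For every $n$, every unit vector $u$ and every random variable $U\in[0,1]$,*
$$\mathbb E\big[|u^Hv_n|^2U\big]\le\kappa\,\omega(\mathbb EU), \tag{2}$$
*where $\kappa$ is a constant and $\omega$ is a fixed concave nondecreasing function with $\omega(0+)=0$ and $\omega(1)=1$.*

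Condition (2) expresses the uniform integrability of the variables $|u^Hv_n|^2$. Without it, events of negligible probability could carry most of the covariance. It holds in each of the following cases:

- The moments $\mathbb E|u^Hv_n|^p$ are bounded for some $p>2$. Then $\omega(x)=x^{1-2/p}$.
- The noise is compound Gaussian, with a fixed integrable texture.
- The entries are i.i.d., with a fixed law of finite variance. To see this, split each entry into a bounded part and a part of small variance.

We set $\omega=1$ on $[1,\infty)$. By concavity, $\omega(x)\ge x$ on $[0,1]$ and $\omega(ax)\le a\omega(x)$ for $a\ge1$.

**Assumption 2** *We have $M\le cN$. The nonzero eigenvalues of $R$ lie in $[\ell,L]$, where $\ell>0$. The leverages $x_n^HR^\dagger x_n$ are at most $\mu$, where $\mu>0$.*

Here $R^\dagger$ is the pseudo-inverse, so the last condition reads $x_nx_n^H\preceq\mu R$. If $A$ and $S=(s_1,\dots,s_N)$ have rank $K$, the leverages equal $s_n^H(SS^H)^{-1}s_n$ and sum to $K$. They all equal $K/N$ for orthogonal constant-modulus waveforms. The ratio $\ell/\sigma^2$ may be arbitrarily small. By contrast, for fixed $K$, separation requires the nonzero eigenvalues to exceed $\sigma^2\sqrt{M/N}$ [5].

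Below, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_q$ is the $L^q$ norm. Unless stated otherwise, constants $C$ depend only on $c,\ell,L,\mu,\sigma^2,\kappa$.

## 3. THE ASYMPTOTIC BEHAVIOUR OF A REWEIGHTED RESOLVENT

Let $\psi(x)=2/(1+\sqrt{1-4x})$ be the generating function of the Catalan numbers. It satisfies $\psi=1+x\psi^2$. For $|x|\le1/16$ we have $|\psi|\le3/2$ and $|\psi'|\le2$, and $\psi\ge1$ on $[0,1/16]$.

Given a matrix $X$ with columns $x_n$ and a matrix $\Gamma\succeq0$, consider the equation
$$F=\Big(I+\zeta\Gamma+\zeta\sum_n\rho_nx_nx_n^H\Big)^{-1},\qquad \rho_n=\psi(\zeta x_n^HFx_n). \tag{3}$$
Its solution is denoted $F_{X,\Gamma}(\zeta)$.

**Lemma 1**

*(a) If $\zeta\ge0$ and $\zeta\|x_n\|^2\le1/16$ for all $n$, then (3) has a unique solution with $0\preceq F\preceq I$.*

*(b) If $\|X\|^2,\|\Gamma\|\le L_1$ and $|\zeta|\le r=1/(32L_1)$, then (3) has a unique solution with $\|F\|\le2$. It is holomorphic in $|\zeta|<r$ and continuous on the closed disc.*

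*(c) In case (a) with $\zeta=1$, the matrix $Q_n=(F^{-1}-\rho_nx_nx_n^H)^{-1}$ satisfies*
$$\rho_nFx_n=Q_nx_n,\qquad F=Q_n-Q_nx_nx_n^HQ_n,\qquad \rho_n^{-1}=1-x_n^HQ_nx_n. \tag{4}$$

**Proof.** (a) By scaling, take $\zeta=1$. For weights $\rho_n\ge1$, put $G=(I+\Gamma+X\operatorname{diag}(\rho)X^H)^{-1}$. Since $G^{-1}\succeq I+XX^H$,
$$\|G\|\le1,\qquad\|GX\|\le1,\qquad\|X^HGX\|\le1. \tag{5}$$
If $G'$ corresponds to other weights $\rho'_n\ge1$, the resolvent identity gives
$$|x_m^H(G-G')x_m|\le\sum_lJ_{ml}|\rho_l-\rho_l'|,\qquad J_{ml}=|x_m^HGx_l|\,|x_m^HG'x_l|. \tag{6}$$
The matrix $J$ is symmetric. By (5) and Cauchy–Schwarz, its row sums are at most $1/16$. Hence $\rho\mapsto(\psi(x_n^HGx_n))_n$ is a contraction of $[1,3/2]^N$ for the maximum norm.

(b) The right side of (3) maps the ball $\|F\|\le2$ into itself, with Lipschitz constant at most $8(rL_1)^2<1$. The iterates started from $I$ are holomorphic in $\zeta$ and converge uniformly.

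(c) Let $q=x_n^HQ_nx_n$. The Sherman–Morrison formula gives $x_n^HFx_n=q/(1+\rho_nq)$. The equation $\psi=1+x\psi^2$ then becomes $\rho_n=1+\rho_nq$, and (4) follows from the same formula. ∎

The second identity in (4) is the reason for choosing $\psi$. The usual Sherman–Morrison denominator has disappeared, so no quadratic form of the noise has to concentrate. The weights, however, depend on all the data. The next lemma controls this dependence.

**Lemma 2** *Let $\|z_m\|\le1/4$, $\rho_m\ge1$, $G=(I+\sum_m\rho_mz_mz_m^H)^{-1}$ and $\|u\|=1$. For a real vector $\epsilon$ with $\|\epsilon\|\le2$, put $G_\epsilon=(G^{-1}+\sum_m\epsilon_mz_mz_m^H)^{-1}$. There is a matrix $\Omega\succeq0$ with $\operatorname{Tr}\Omega\le2$, depending only on $G$, $(z_m)$ and $u$, such that for all such $\epsilon,\epsilon'$ and all $f$,*
$$|f^HG_\epsilon u|^2\le2f^H\Omega f,\qquad|f^H(G_\epsilon-G_{\epsilon'})u|^2\le2\|\epsilon-\epsilon'\|^2f^H\Omega f .$$

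**Proof.** By (5), $\|\sum_m\epsilon_mz_mz_m^HG\|\le1/2$. The Neumann series therefore gives
$$G_\epsilon u=\sum_{j\ge0}(-1)^j\sum_{m_1,\dots,m_j}\epsilon_{m_1}\cdots\epsilon_{m_j}h_{m_1\dots m_j},\qquad h_{m_1\dots m_j}=Gz_{m_1}z_{m_1}^HG\cdots z_{m_j}z_{m_j}^HGu .$$
Since $\sum_m\|z_mz_m^HGf\|^2\le\|f\|^2/16$, the squared norms of the vectors $h$ of order $j$ sum to at most $16^{-j}$. Take
$$\Omega=\sum_j8^j\sum_{m_1,\dots,m_j}h_{m_1\dots m_j}h_{m_1\dots m_j}^H .$$
Both inequalities follow from Cauchy–Schwarz, using $\|\epsilon^{\otimes j}\|\le2^j$ and $\|\epsilon^{\otimes j}-\epsilon'^{\otimes j}\|\le j2^{j-1}\|\epsilon-\epsilon'\|$. ∎

We now show that the solution of (3) asymptotically depends on the data law only through its means and covariance. Set
$$\varepsilon_N=\omega\big(\sqrt{\omega(1/N)}\big)^{1/4},$$
which tends to zero.

**Proposition 1** *Let $z_n=x_n+w_n$, $n\le N$, be independent vectors with means $x_n$. Assume that $\|z_n\|\le1/4$ almost surely, that $X=(x_n)$ has norm at most 1, and that the $\sqrt Nw_n$ satisfy (2). Put $Z=(z_n)$, $\Gamma_n=\mathbb Ew_nw_n^H$, $\Gamma=\sum_n\Gamma_n$, $\hat F=F_{Z,0}(1)$, $F=F_{X,\Gamma}(1)$ and*
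$$\Lambda_q=\sup_{\|u\|=1}\|u^H(\hat F-F)u\|_q .$$
*Then $\Lambda_2\le C\varepsilon_N$, where $C$ depends only on $\kappa$.*

*If moreover $\|u^Hw_n\|_p\le\kappa_pN^{-1/2}$ for all $p$, $n$ and unit $u$, then $\Lambda_q\le C_qN^{-1/6}$ for every even $q$, where $C_q$ also depends on $q$ and $(\kappa_p)$.*

**Proof.** Fix $u$. Let $\rho_n$ and $p_n$ be the weights of $\hat F$ and $F$, and let $Q_n$ be the matrices (4) associated with $\hat F$. Put $g=Fu$ and $e=u^H(F-\hat F)u\in[-1,1]$.

*Step 1: removing one noise vector.* Fix $n$. A superscript $0$ refers to the data in which $z_n$ is replaced by $x_n$. Thus $\hat F^0$, $\rho^0$ and $Q_n^0$ are independent of $w_n$. Define
$$\alpha_n=\max\big\{|f^HQ_n^0w_n|:\ f\in\{u,x_n\}\cup\{z_m\}_{m\ne n}\big\}\le1/2 .$$
Condition on the other snapshots and apply (2) to the $N+1$ events specifying which $f$ first attains the maximum. Concavity gives
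$$\mathbb E\alpha_n^2\le2\kappa\,\omega(1/N). \tag{7}$$

Let $\epsilon=(\rho_m-\rho_m^0)_{m\ne n}$, and let $Z_n$ be $Z$ without its $n$-th column. By (4), for $m\neq n$,
$$\rho_m=\psi\big(z_m^HQ_nz_m-|z_m^HQ_nz_n|^2\big),\qquad\rho^0_m=\psi\big(z_m^HQ^0_nz_m-|z_m^HQ^0_nx_n|^2\big).$$
We split the difference of the arguments into three vectors indexed by $m$, and bound their Euclidean norms.

- The vector $z_m^H(Q_n-Q_n^0)z_m$ has norm at most $\|\epsilon\|/16$, by (6).
- The vector $|z_m^HQ_nz_n|^2-|z_m^HQ_n^0z_n|^2$ has norm at most $\frac18\|Z_n^HQ_nZ_n\operatorname{diag}(\epsilon)Z_n^HQ_n^0z_n\|\le\|\epsilon\|/32$, by (5).
- The vector $|z_m^HQ_n^0z_n|^2-|z_m^HQ_n^0x_n|^2$ has norm at most $\alpha_n(\|Z_n^HQ_n^0z_n\|+\|Z_n^HQ_n^0x_n\|)\le\alpha_n/2$.

Since $|\psi'|\le2$, we obtain $\|\epsilon\|\le\frac3{16}\|\epsilon\|+\alpha_n$. With (4) and (5), this yields
$$\|Q_n-Q_n^0\|\le\|\epsilon\|\le2\alpha_n\le1,\qquad|f^H(\hat F-\hat F^0)f|\le C\alpha_n\quad\text{for }f\in\{u,x_n\}. \tag{8}$$

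*Step 2: two uses of Lemma 2.* First take $G=Q_n^0$, so that $Q_n=G_\epsilon$. The resulting matrix $\Omega_n$ is independent of $w_n$.

Then take $G=\hat F$. The matrices $Q_n$ and $Q_n^0$ correspond to the perturbations $(0,-\rho_n)$ and $(-\epsilon,-\rho_n)$, whose norms are below 2. The resulting matrix $\hat\Omega$ is the same for all $n$.

Put
$$\Theta_n^2=w_n^H(\Omega_n+gg^H)w_n+\frac1N,\qquad\beta_n^2=x_n^H(\hat\Omega+gg^H)x_n .$$
Then $\sum_n\beta_n^2\le3$. Consider the linear function
$$\xi_n(Q)=p_n\,g^Hx_n\,w_n^HQu+g^Hw_n\,x_n^HQu+g^H(w_nw_n^H-\Gamma_n)Qu .$$
Lemma 2, (8) and $\|\Gamma_n\|\le\kappa/N$ give
$$|\xi_n(Q_n^0)|\le C\Theta_n(\Theta_n+\beta_n),\qquad|\xi_n(Q_n-Q_n^0)|\le C\alpha_n\Theta_n(\Theta_n+\beta_n). \tag{9}$$
Moreover, $\xi_n(Q_n^0)$ has mean zero given the other snapshots.

*Step 3: an exact decomposition.* The resolvent identity reads
$$e=\sum_ng^H(\rho_nz_nz_n^H-p_nx_nx_n^H-\Gamma_n)\hat Fu .$$
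Let $\phi_n=z_n^HQ_nu=\rho_nz_n^H\hat Fu$. By (5), $\sum_n|\phi_n|^2\le9/4$. Substituting $\hat Fu=Q_nu-Q_nz_n\phi_n$ and $x_n^HQ_nu=\phi_n-w_n^HQ_nu$ gives
$$e=\sum_ng^Hx_n\,\phi_nD_n+\sum_ng^H\Gamma_nQ_nz_n\,\phi_n+\sum_n\xi_n(Q_n), \tag{10}$$
where $D_n=1-p_n(1-x_n^HQ_nz_n)$.

The second sum is at most $CN^{-1/2}$ in modulus. By (4) and (8), $D_n=1-p_n/\rho_n^0+O(\alpha_n)$. Hence
$$|D_n|\le2|x_n^H(\hat F-F)x_n|+C\alpha_n,\qquad\|D_n\|_q\le\Lambda_q/8+C\|\alpha_n\|_q .$$
Since $\sum_n|g^Hx_n|^2\le1$, the Cauchy–Schwarz and Minkowski inequalities bound the $L^q$ norm of the first sum by $\frac32\max_n\|D_n\|_q$.

*Step 4: moments.* Let $q$ be even and put $e_n=u^H(F-\hat F^0)u$, which is independent of $w_n$. Then
$$\mathbb E[\xi_n(Q_n)e^{q-1}]=\mathbb E[\xi_n(Q_n-Q_n^0)e^{q-1}]+\mathbb E[\xi_n(Q_n^0)(e^{q-1}-e_n^{q-1})].$$
Put $\bar\alpha=\max_n\alpha_n$ and $V=\sum_n\alpha_n\Theta_n(\Theta_n+\beta_n)$. Multiplying (10) by $e^{q-1}$ and using (8) and (9), we find
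$$\mathbb Ee^q\le\Big(\tfrac3{16}\Lambda_q+C\max_n\|\alpha_n\|_q+CN^{-1/2}\Big)\Lambda_q^{q-1}+C_q\,\mathbb E\big[V(|e|+\bar\alpha)^{q-2}\big]. \tag{11}$$

For $q=2$, note that $V\le V_1+\sqrt{3V_1}$, where $V_1=\sum_n\alpha_n\Theta_n^2$. Condition on the other snapshots, diagonalize $\Omega_n+gg^H$, and apply (2) with $U=\alpha_n$. Jensen's inequality and (7) give
$$\mathbb EV_1\le C\max_n\omega(\mathbb E\alpha_n)\le C\varepsilon_N^4 .$$
Taking the supremum over $u$ in (11) yields $\Lambda_2^2\le C\varepsilon_N^2$.

Under the additional hypothesis, $\|\Theta_n\|_p=O(N^{-1/2})$ for all $p$. Also $\|\bar\alpha\|_p=O(N^{-1/3})$ for all $p$, since $\bar\alpha$ is a maximum of $O(N^2)$ variables of order $N^{-1/2}$ in every $L^p$. As $V\le C\bar\alpha(1+\sum_n\Theta_n^2)$, Hölder's inequality in (11) gives
$$\Lambda_q^q\le C_qN^{-1/3}(\Lambda_q+N^{-1/3})^{q-2}.$$
Thus $\Lambda_q\le C_qN^{-1/6}$. ∎

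We return to model (1), where the snapshots may be unbounded. For a threshold $\tau$, put $\chi_n=\mathbf 1\{\|z_n\|^2\le\tau\}$ and
$$\hat F(\zeta)=F_{(\chi_nz_n),\,0}(\zeta),\qquad0\le\zeta\le\frac1{16\tau}.$$
This matrix is computed from the data by the contraction in Lemma 1(a). By Markov's inequality,
$$\delta:=\max_n\mathbb P(\|z_n\|^2>\tau)\le(L+c\kappa)/\tau .$$
We take $\tau$ large enough that $\delta\le1/2$.

Let $m_n$ and $\tilde\Gamma_n$ be the mean and covariance of $w_n$ given $\chi_n=1$. Given $(\chi_n)$, the vectors $\chi_nz_n$ are independent. Their matrix of means is $\tilde B=(\chi_n(x_n+m_n))_n$, and their total covariance is $\tilde\Gamma=\sum_n\chi_n\tilde\Gamma_n$. Since $\mathbb Ew_n\chi_n=-\mathbb Ew_n(1-\chi_n)$, Cauchy–Schwarz and (2) give
$$\|m_n\|\le2\sqrt{\kappa\delta/N},\qquad\|\tilde\Gamma_n-\mathbb Ew_nw_n^H\|\le C\omega(\delta)/N. \tag{12}$$
Given $\chi_n=1$, the vector $\sqrt N(w_n-m_n)$ satisfies (2) with $8\kappa$ in place of $\kappa$.

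Fix a constant $L_1\ge1$ bounding $L$, $\sigma^2$, $\|\tilde B\|^2$ and $\|\tilde\Gamma\|$, and let $r=1/(32L_1)$. From now on,
$$F=F_{B,\sigma^2I},\qquad\tilde F=F_{\tilde B,\tilde\Gamma},\qquad\tau\ge\tau_0:=\max\{16L_1,\,2(L+c\kappa)\}.$$
In particular $1/(16\tau)\le r/8$.

**Lemma 3** *Under Assumptions 1 and 2, for every unit vector $u$,*
$$\mathbb E|u^H(\hat F-\tilde F)(\zeta)u|\le C\varepsilon_N\quad\text{for }0\le\zeta\le1/(16\tau),$$
$$\mathbb E\|(\tilde F-F)(\zeta)u\|^2\le C\omega(\delta)\quad\text{for }|\zeta|\le r .$$

**Proof.** The first bound is Proposition 1, applied to the vectors $\sqrt\zeta\chi_nz_n$ conditionally on $(\chi_n)$.

For the second, let $\Lambda^2$ be the supremum of its left side over $u$. Let $p_n$ and $\tilde p_n$ be the weights of $F$ and $\tilde F$. By (12),
$$(F-\tilde F)u=\zeta\tilde F\Big[\tilde\Gamma-\sigma^2I+B\operatorname{diag}(\chi_n\tilde p_n-p_n)B^H+O(\sqrt\delta)\Big]Fu ,$$
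where the remainder is bounded in spectral norm. We also have
$$\|\tilde\Gamma-\sigma^2I\|\le C\omega(\delta)+\frac\kappa N\sum_n(1-\chi_n),$$
$$|\chi_n\tilde p_n-p_n|\le\tfrac32(1-\chi_n)+2r|x_n^H(\tilde F-F)x_n|+C\sqrt\delta .$$
The last quantity has $L^2$ norm at most $2rL_1\Lambda+C\sqrt\delta$. The vector $B^HFu$ is deterministic, with norm at most $2\sqrt{L_1}$. Therefore $\Lambda\le C\sqrt{\omega(\delta)}+8(rL_1)^2\Lambda$, which proves the claim. ∎

## 4. DERIVATION OF A DISTRIBUTION-FREE SUBSPACE ESTIMATE

Lemma 3 gives access to $F(\zeta)$ only for small $\zeta$. The leverage condition allows us to recover $\Pi$ from this information by analytic continuation. We use the Earle–Hamilton theorem [15] in the following form. *If a holomorphic map sends a bounded domain of $\mathbb C^N$ into a compact subset of that domain, then it has a unique fixed point, and its iterates converge to this point from any starting point.*

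Let $s_0=\sigma^2+2/r$. For $|s|\ge s_0$, put $\zeta=1/(s-\sigma^2)$ and
$$T(s)=\zeta F(\zeta)=\Big(sI+\sum_np_nx_nx_n^H\Big)^{-1}.$$

**Proposition 2** *Let Assumption 2 hold with $\mu\le1/2$, and put $\gamma=(1-2\mu)\ell$. Then $T(s)-\Pi/s$ extends holomorphically to $\{|s|>s_0\}\cup\{\operatorname{Re}s>-\gamma\}$, with norm at most $C$.*

**Proof.** The matrix $T(s)-\Pi/s$ vanishes on $\ker R$ and equals $T(s)$ on the range of $R$. We work on this range, where $\ell I\preceq R\preceq LI$. For $|s|\ge s_0$, we have $\|T(s)\|\le r$.

Let $0<\epsilon\le L$ and $\operatorname{Re}s>-\gamma+\epsilon$. Put $a=1-\epsilon/(2L)$, and let $\mathbb D=\{d\neq0:\operatorname{Re}(1/d)>a\}$. This is the open disc with diameter $(0,1/a)$. For $d\in\mathbb D^N$, define
$$H_n=sI+\sum_{m\ne n}\frac{x_mx_m^H}{d_m},\qquad\Phi_s(d)_n=1-x_n^HH_n^{-1}x_n .$$
Since $x_nx_n^H\preceq\mu R$, the Hermitian part of $H_n$ satisfies
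$$\operatorname{Re}H_n\succeq\Big(-(1-2\mu)+\frac\epsilon L+a(1-\mu)\Big)R\succeq\Big(\mu+\frac\epsilon{2L}\Big)R\succeq\frac{x_nx_n^H}\theta ,$$
where $\theta=\mu/(\mu+\epsilon/(2L))<1$. In particular $H_n$ is invertible.

With $f=H_n^{-1}x_n$ and $q=x_n^Hf$, we get $\operatorname{Re}q=f^H(\operatorname{Re}H_n)f\ge|q|^2/\theta$. Thus $\Phi_s(d)_n$ lies in the closed disc with diameter $[1-\theta,1]$. This disc is a compact subset of $\mathbb D$ on which $\operatorname{Re}(1/d)\ge1$.

By the Earle–Hamilton theorem, the iterates of $\Phi_s$ started at $(1,\dots,1)$ converge to the unique fixed point $d(s)$. These iterates do not depend on $\epsilon$, and they are bounded and holomorphic in $s$. By Vitali's theorem, $d(s)$ is holomorphic on $\operatorname{Re}s>-\gamma$. Moreover,
$$\operatorname{Re}\Big(sI+\sum_n\frac{x_nx_n^H}{d_n(s)}\Big)\succeq R-\gamma I\succeq2\mu\ell I .$$
The inverse of the matrix in parentheses is therefore holomorphic on this half-plane, with norm at most $1/(2\mu\ell)$.

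For real $s>s_0$, identity (4) shows that $(1/p_n)\in[2/3,1]^N$ is a fixed point of $\Phi_s$. Hence this inverse equals $T(s)$ there. The intersection of the two domains is connected, so the two functions agree on all of it. ∎

We can now define the estimator. Choose an integer $k\ge1$, a number $t\ge2$ and a threshold $\tau$. Let $\sum_{j=0}^k\hat F_j\zeta^j$ be the matrix polynomial interpolating $\hat F$ at the points $\zeta_l=l/(16k\tau)$, $l=0,\dots,k$. Set
$$\hat\eta=b^H\hat\Pi b,\qquad\hat\Pi=\sum_{j=0}^kc_j\hat F_j,\qquad c_j=\frac1t\int_t^{2t}e^{\sigma^2x}\frac{x^j}{j!}\,dx. \tag{13}$$
This is an averaged Borel summation. It requires $k$ convergent fixed-point iterations, and the only model parameter it uses is $\sigma^2$.

**Theorem 1** *Let Assumptions 1 and 2 hold with $\mu\le1/2$. For $\tau\ge\tau_0$ and every unit vector $b$,*
$$\mathbb E|\hat\eta-\eta|\le C\,\frac{\log t}{t}\,e^{-(1-2\mu)\ell t}+Ce^{Ct}\Big(2^{-k}+\sqrt{\omega(\delta)}+(90\tau)^k\varepsilon_N\Big). \tag{14}$$
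*Moreover:*

*(i) There is a choice of $(k,t,\tau)$, depending only on $N$ and $\omega$, for which $\mathbb E|\hat\eta-\eta|\to0$. The convergence is uniform over $b$, the signals and the noise laws. If the moments $\mathbb E|u^Hv_n|^p$ are bounded for some $p>2$, one may take*
$$k=\lceil(\log N)^{1/3}\rceil,\qquad t=\sqrt k,\qquad\tau=2^k. \tag{15}$$

*(ii) Suppose that these moments are bounded for some $p>2$, that $\mu<1/2$, and that $\delta=O(N^{-a})$ for some $a>0$ and some fixed $\tau\ge\tau_0$. Then a suitable choice of $k$ and $t$ gives $\mathbb E|\hat\eta-\eta|=O(N^{-a'})$ for some $a'>0$.*

*(iii) Suppose that $\mathbb E\exp(|u^Hv_n|^a)$ is bounded over $N$, $n$ and unit $u$, for some $a>0$. Let $\mathbf a(\theta)=M^{-1/2}(1,e^{\mathrm i\theta},\dots,e^{\mathrm i(M-1)\theta})^T$. With the choice (15),*
$$\sup_\theta|\mathbf a(\theta)^H(\hat\Pi-\Pi)\mathbf a(\theta)|\to0\quad\text{almost surely.}$$

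**Proof.** For $f=\sum_jf_j\zeta^j$ holomorphic in $|\zeta|<r$, put $\mathcal Bf=\sum_{j\ge0}c_jf_j$. Cauchy's estimates give
$$|\mathcal Bf|\le e^{2t(\sigma^2+4/r)}\,\frac1{2\pi}\int_0^{2\pi}\big|f(\tfrac r4e^{\mathrm i\varphi})\big|\,d\varphi. \tag{16}$$
Let $\mathcal P$ denote interpolation at $\zeta_0,\dots,\zeta_k$. Write $\hat f,\tilde f,f$ for the quadratic forms of $\hat F,\tilde F,F$ at $b$. Then
$$\hat\eta-\eta=\mathcal B\mathcal P(\hat f-\tilde f)+\mathcal B(\mathcal P\tilde f-\tilde f)+\mathcal B(\tilde f-f)+(\mathcal Bf-\eta). \tag{17}$$

*First term.* On $|\zeta|=r/4$, the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{l=0}^k\frac{(16k\tau)^k}{l!\,(k-l)!}=\frac{(32k\tau)^k}{k!}\le(90\tau)^k .$$
By (16) and Lemma 3, the first term has expected modulus at most $Ce^{Ct}(90\tau)^k\varepsilon_N$.

*Second term.* Hermite's formula reads
$$(\tilde f-\mathcal P\tilde f)(\zeta)=\frac1{2\pi\mathrm i}\oint_{|x|=r}\prod_{l=0}^k\frac{\zeta-\zeta_l}{x-\zeta_l}\;\frac{\tilde f(x)}{x-\zeta}\,dx .$$
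For $|\zeta|=r/4$, each ratio in the product has modulus at most $3/7$, and $|\tilde f|\le2$. By (16), the second term is at most $Ce^{Ct}2^{-k}$.

*Third term.* By (16) and Lemma 3, its expected modulus is at most $Ce^{Ct}\sqrt{\omega(\delta)}$.

*Fourth term.* Expanding $T$ in powers of $1/(s-\sigma^2)$ gives
$$\mathcal Bf=\frac1{2\pi\mathrm i}\oint_{|s|=2s_0}b^HT(s)b\;h(s)\,ds,\qquad h(s)=\frac1t\int_t^{2t}e^{xs}dx=e^{ts}\,\frac{e^{ts}-1}{ts}.$$
Since $h(0)=1$, the part $\Pi/s$ of $T$ contributes exactly $\eta$. For the remainder, Proposition 2 allows us to move the contour to the boundary of
$$\{|s|\le2s_0,\ \operatorname{Re}s\le-\gamma+1/t\}.$$
On this boundary, $|h(s)|\le Ce^{-\gamma t}\min\{1,1/(t|s|)\}$. Hence $|\mathcal Bf-\eta|\le Ce^{-\gamma t}t^{-1}\log t$, and (14) is proved.

For (i), take
$$k=\lfloor(\log(1/\varepsilon_N))^{1/3}\rfloor,\qquad\tau=2^k,\qquad t=\big(\log(1/\omega(2^{-k}))\big)^{1/2}.$$
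Then $t\to\infty$, $t\le\sqrt k$ and $\omega(\delta)\le C\omega(2^{-k})$, so all terms of (14) tend to zero. If $\omega(x)=x^{1-2/p}$, then $\varepsilon_N$ is a negative power of $N$ and (15) also works.

For (ii), take $k=\lceil a_1\log N\rceil$ and $t=a_2k$, with $a_1,a_2>0$ small enough.

For (iii), we have $\|z_n\|^2\le2L+2c\max_m|v_{m,n}|^2$, so $\delta$ decays faster than any power of $N$. Let $\mathcal E$ be the event that all $\chi_n$ equal 1. Its probability is at least $1-N\delta$. On $\mathcal E$ the function $\tilde F$ is deterministic, so Lemma 3 gives $\|\tilde F-F\|\le C\sqrt{\omega(\delta)}$ on the whole disc.

Conditionally on $\mathcal E$, the second part of Proposition 1 applies. For every $b$, $l$ and even $q$, it gives
$$\mathbb P\big(|(\hat f-\tilde f)(\zeta_l)|>N^{-1/7}\,\big|\,\mathcal E\big)\le C_qN^{-q/42}.$$
Take a union bound over $l$ and a regular grid of $N^2$ angles, and use $\|\mathbf a'(\theta)\|\le M$ and $\|\hat F-\tilde F\|\le1$ between grid points. By the Borel–Cantelli lemma, almost surely for large $N$, the event $\mathcal E$ holds and $|(\hat f-\tilde f)(\zeta_l)|\le CN^{-1/7}$ for all $l$ and all $b=\mathbf a(\theta)$. The four terms of (17) then tend to zero uniformly in $\theta$. ∎

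**Corollary 1** *If the $v_n$ are i.i.d. $\mathcal{CN}(0,\sigma^2I)$, a randomized version of (13) satisfies (i) and (iii) without any leverage condition.*

**Proof.** We use the standard Gaussian splitting device. Draw independent vectors $v_n'$ with the law of $v_n$, and form the $2N$ snapshots $y_n\pm v_n'$. Their noises are i.i.d. $\mathcal{CN}(0,2\sigma^2I)$. The matrix $R$ is unchanged, and each leverage is halved. Leverages never exceed 1, so Theorem 1 applies with $\mu=1/2$. ∎

**Remark 1 (angles).** As in [4], uniform consistency carries over to the DoAs. In the setting of (iii), let $M\to\infty$, let $R$ have fixed rank $K$, and let $A=(\mathbf a(\theta_1),\dots,\mathbf a(\theta_K))$ with fixed distinct angles in $(-\pi,\pi)$. Let $\hat\theta_j$ minimize $\mathbf a(\theta)^H\hat\Pi\mathbf a(\theta)$ on a compact subinterval containing $\theta_j$ and no other angle. On this interval,
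$$\mathbf a(\theta)^H\Pi\mathbf a(\theta)=1-|\mathbf a(\theta)^H\mathbf a(\theta_j)|^2+o(1)$$
uniformly. Hence $|\mathbf a(\hat\theta_j)^H\mathbf a(\theta_j)|\to1$, and $M(\hat\theta_j-\theta_j)\to0$ almost surely.

**Remark 2 (unknown noise power).** Suppose $\mu<1/2$ and $\limsup K/M<1$, and put $\hat E(x)=\sum_{j\le k}\hat F_jx^j/j!$. The proof of (i), with $h(s)=e^{xs}$, shows that $\mathbb E|e^{\sigma^2x}b^H\hat E(x)b-\eta|\to0$ uniformly in $b$ for $x\in\{t,2t\}$. Averaging over a basis gives $\operatorname{Tr}\hat E(t)/\operatorname{Tr}\hat E(2t)=e^{\sigma^2t}(1+o_P(1))$. Therefore
$$b^H\hat E(t)b\;\operatorname{Tr}\hat E(t)\big/\operatorname{Tr}\hat E(2t)$$
is consistent in probability, and uses neither $\sigma^2$ nor $K$.

These results are asymptotic. We do not claim that the rates are optimal, or that the tuning (15) is suitable for small arrays.

## 5. OPTIMALITY OF THE LEVERAGE CONDITION

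Like Theorem 2 of [1], the bound (14) uses no structure of $A$. At this level of generality, the constant $1/2$ cannot be improved by any method.

**Theorem 2** *Let $\mu>1/2$, $0<\ell<L$ and $0<\lambda<1$, and let $M/N$ tend to a limit in $(0,c)$. Let $v_n=\sqrt{\nu_n}\,g_n$, where the $g_n$ are $\mathcal{CN}(0,I)$, the $\nu_n$ are uniform on $[\sigma^2(1-\lambda),\sigma^2(1+\lambda)]$, and all are independent. Let $b$ be the first basis vector. There are an integer $K$ and a number $\epsilon>0$ such that*
$$\liminf_{N\to\infty}\ \inf_{\check\eta}\ \sup_B\ \mathbb P(|\check\eta-\eta|>\epsilon)\ge\frac14 .$$
*The infimum is over all estimators, and the supremum is over the matrices $B$ of rank $K$ satisfying Assumption 2.*

**Proof.** Choose $m\ge1$ with $\frac12+\frac1{2(m+1)}<\mu$, and put $\lambda_0=(\ell+L)/2$. Let $e=(m+1)^{-1/2}(1,\dots,1)^T\in\mathbb R^{m+1}$, and let the columns of $E$ form an orthonormal basis of $e^\perp$. For $a>0$, define
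$$G_a=\frac{\lambda_0}2\begin{pmatrix}aI_m&E^T\\E&a^{-1}I_{m+1}+ee^T\end{pmatrix},\qquad\beta=\frac{\sqrt{\lambda_0}}2\begin{pmatrix}0\\e\end{pmatrix}.$$
The matrix $G_a$ has rank $K=m+1$. Its nonzero eigenvalues are $\frac{\lambda_0}2(a+a^{-1})$, with multiplicity $m$, and $\frac{\lambda_0}2(1+a^{-1})$, with eigenvector $\beta$. Thus
$$H_a:=G_a-\beta\beta^T\succeq0,\qquad\beta^TG_a^\dagger\beta=\frac a{2(1+a)} .$$
The matrix $G_1/\lambda_0$ is a projection with diagonal entries $\frac12$ and $\frac12+\frac1{2(m+1)}$. For $a$ near 1, the nonzero eigenvalues of $G_a$ therefore lie in $(\ell,L)$, and the projection on its range has diagonal entries below $\mu$.

For each $a$, define a prior on $B$ as follows. The first $2m+1$ columns form the matrix
$$X_a=\begin{pmatrix}\beta^T\\WH_a^{1/2}\end{pmatrix},$$
where $W$ is $(M-1)\times(2m+1)$ with i.i.d. $\mathcal{CN}(0,1/(M-1))$ entries. The other columns are zero.

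For large $M$, the matrix $X_a^HX_a=\beta\beta^T+H_a^{1/2}W^HWH_a^{1/2}$ almost surely has the same range as $G_a$. It also converges to $G_a$ in probability. The nonzero leverages are the diagonal entries of the projection on this range. Hence Assumption 2 holds with probability tending to one, and
$$1-\eta=\beta^T(X_a^HX_a)^\dagger\beta\longrightarrow\frac a{2(1+a)}\quad\text{in probability.}$$

We now compare the laws of the data under the priors $a$ and $1$. Only the first $2m+1$ snapshots matter. Given $\nu=(\nu_1,\dots,\nu_{2m+1})$, the rows of $(z_1,\dots,z_{2m+1})$ are independent and Gaussian. The first row has mean $\beta^T$ and covariance $\operatorname{diag}(\nu)/N$. The others are centred, with covariance
$$\frac{H_a}{M-1}+\frac{\operatorname{diag}(\nu)}N .$$
The difference $H_a-H_1$ is diagonal, with entries $O(|a-1|)$. For these $M-1$ rows, replacing $1$ by $a$ is thus exactly equivalent to translating $\nu$ by a vector of size $O(|a-1|)$.

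This translation changes the law of $\nu$ by $O(|a-1|)$ in total variation. It changes the conditional law of the first row by the same order, since only $2m+1$ variances are modified, each by a factor $1+O(|a-1|)$. Both bounds are uniform in $N$.

We may therefore fix $a\ne1$ such that the two data laws are within $1/4$ in total variation, while the two limits of $\eta$ differ. Let $\epsilon$ be a third of the gap between these limits. By Le Cam's two-point argument, the probabilities of $|\check\eta-\eta|>\epsilon$ under the two priors sum to at least $3/4-o(1)$. The theorem follows. ∎

The noise in Theorem 2 satisfies Assumption 1, its law is known, and $\ell/\sigma^2$ may be arbitrarily large. Thus whiteness and strong signals alone do not guarantee the conclusion of [1], whatever the estimator. Together, Theorems 1 and 2 show that for $\ell<L$ and proportional $M$ and $N$, uniformly consistent estimation of $\eta$ under Assumption 2 is possible for every noise satisfying Assumption 1 **if and only if $\mu\le1/2$**.
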